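# Sharp mis-parametrization subsets for penalized least squares without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider model selection with the contrast $\|T_n-\gamma(\theta)\|^2$ and a penalty $c_n/n$ per parameter, where $\gamma$ is only assumed continuous and injective from a compact subset of $\mathbb R^m$ into $\mathbb R^K$. Guyon and Hardouin enclosed the under and overfitting subsets in complements of balls. We give sharp radii for these balls and prove a converse for overfitting. In every such model, on every open set of interior parameters with a given support of size $p_0<m$, the overfitting radius $\sqrt{c_n/n}$ is attained once $c_n/n$ is small, and we bound from below the volume of the overfitting region just beyond it. For standard Gaussian errors and $1\le c_n=o(n)$, the largest overfitting probability on such a set lies, for large $n$, between constant multiples of $c_n^{-(K+1-p_0)/4}e^{-c_n/2}$ and $c_n^{K/2-1}e^{-c_n/2}$. Both powers of $c_n$ are shown to be optimal when $1\le p_0=m-1$, $c_n\to\infty$ and $c_n=o(n^{1/3})$.

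**AMS subject classifications:** Primary 62F12; secondary 52A40, 60F10.

**Keywords and phrases:** penalized least squares, model selection, overfitting, Lovász local lemma, Mahler volume.

## 1. Introduction

Let $\Theta\subset\mathbb R^m$ be compact, let $\gamma:\Theta\to\mathbb R^K$ be continuous and injective, and let $T_n$ estimate $\gamma_0=\gamma(\theta_0)$, where $\theta_0$ is interior to $\Theta$. A subset $P$ of $M=\{1,\dots,m\}$, with $p$ elements, indexes the sub-model $\Theta_P$ in which the coordinates outside $P$ vanish. Empty sub-models are discarded. The support $P_0$ of $\theta_0$, of size $p_0$, is estimated in two steps:

(i) minimize $U_n(\theta)=\|T_n-\gamma(\theta)\|^2$ over each $\Theta_P$;

(ii) for a rate $c_n>0$, and with any measurable rule for ties, choose
$$\widehat P_n\in\arg\min_{P\subseteq M}\Big\{\min_{\Theta_P}U_n+\frac{c_n}{n}\,p\Big\}.\tag{1.1}$$

Moment estimators and least squares fits of covariances or variograms are of this type. The two possible errors are underfitting and overfitting:
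$$M_n^-=\{\widehat P_n\not\supseteq P_0\},\qquad M_n^+=\{\widehat P_n\supsetneq P_0\}.$$

Guyon and Hardouin [10], following Guyon and Yao [11], located these events without any differentiability assumption. Let $\Delta$ be the squared distance from $\gamma_0$ to the images of the underfitted sub-models. Their Theorem 2.1 states that, for an explicit $\delta_0^*>0$,
$$M_n^-\subseteq\{\|T_n-\gamma_0\|\ge\delta_0^*\}\ \text{ if } \frac{c_n}n<\frac\Delta m,\qquad M_n^+\subseteq\Big\{\|T_n-\gamma_0\|\ge\sqrt{\frac{c_n}{2n}}\Big\}.\tag{1.2}$$

Such inclusions bound the errors from above, as do the deviation bounds of Chambaz [4] for penalized likelihood. The bounds from below that we know of rely on local regularity. Chernoff [5] and Drton [6] obtain the limit law of the likelihood ratio from an approximation of the models by cones. Gassiat and van Handel [7] prove that $\log\log n$ penalties are minimal when the larger model has a continuously accessible direction that the true model lacks. A model that is only continuous need satisfy neither condition.

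We show that the hypotheses of [10] already suffice for a two-sided description of overfitting. Theorem 2.3 first improves (1.2) by elementary arguments. It at least doubles the underfitting radius, finds the exact condition on $c_n$ for such a radius to exist, and raises the overfitting radius to $\sqrt{c_n/n}$. Its main content is the converse. If $P_0\ne M$ and $c_n/n$ is small, this last radius is attained in every model, on every open set of interior parameters with support $P_0$. Moreover, the overfitting region has a definite volume immediately beyond it.

For standard Gaussian errors and $1\le c_n=o(n)$, the largest overfitting probability $\alpha_n$ over such an open set then satisfies, for large $n$,
$$\kappa\,c_n^{-(K+1-p_0)/4}e^{-c_n/2}\le\alpha_n\le C\,c_n^{K/2-1}e^{-c_n/2},\tag{1.3}$$
with constants depending only on $K$. For BIC, $\alpha_n$ is thus $n^{-1/2}$ up to logarithmic factors, whereas (1.2) gives only an upper bound of order $n^{-1/4}$, up to such factors. The dimension $p_0$ enters (1.3) through a topological argument. Neither power of $c_n$ can be improved, as we show for $1\le p_0=m-1$ and $c_n\to\infty$, $c_n=o(n^{1/3})$.

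Two ideas are borrowed from geometry. Lemma 2.1 is a Euclidean instance of the principle that a set of large Urysohn width has large volume in some ball ([9], [13], [15]); we give a direct proof. In Lemma 2.2, the use of the Mahler volume to trade small convex sets for large dual ones follows Arya, da Fonseca and Mount [2].

Section 2 derives the deterministic descriptions. Section 3 applies them to penalization rates and error probabilities, and constructs the extremal models.

## 2. Two-sided description of the mis-parametrization subsets

We write $|E|$ for Lebesgue measure and $B(x,r)$ for a closed ball. The letters $\kappa$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Note that $m\le K$, by invariance of domain.

### 2.1. Nearest neighbours and selection regions

Put $\Gamma_P=\gamma(\Theta_P)$, $\sigma_P(g)=\operatorname{dist}(g,\Gamma_P)^2$ and $\lambda=c_n/n$. We say that $P$ is *selected at* $g$ if it minimizes $\sigma_P(g)+\lambda p$.

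Let $F_\lambda^+$ be the closed set of points where some selected model is overfitted, and $O_\lambda^+$ the open set where all selected models are. Define $F^-_\lambda$ in the same way for underfitting. Then
$$M_n^-\subseteq\{T_n\in F_\lambda^-\},\qquad \{T_n\in O_\lambda^+\}\subseteq M_n^+\subseteq\{T_n\in F_\lambda^+\}.$$
These regions depend on $\theta_0$ only through $P_0$. We denote by $\Theta^*$ the set of interior points of $\Theta$ with support $P_0$. It is open in $\mathbb R^{P_0}$.

Since $\gamma_0\in\Gamma_{P_0}$, any model $P$ selected at $g$ satisfies
$$\sigma_P(g)+\lambda(p-p_0)\le\|g-\gamma_0\|^2.\tag{2.1}$$

### 2.2. The underfitting subset $M_n^-$

For $P\not\supseteq P_0$, let $d_P=\operatorname{dist}(\gamma_0,\Gamma_P)>0$. With $\min\emptyset=+\infty$, set
$$\lambda_*=\min_{p<p_0}\frac{d_P^2}{p_0-p},\qquad \rho_\lambda=\min_{P\not\supseteq P_0}\frac{d_P^2-\lambda(p_0-p)_+}{2d_P}.\tag{2.2}$$
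Thus $\rho_\lambda>0$ exactly when $\lambda<\lambda_*$.

Suppose that $P\not\supseteq P_0$ is selected at $g$, and let $r=\|g-\gamma_0\|$. If $r<d_P$, then (2.1) gives $(d_P-r)^2-\lambda(p_0-p)_+\le r^2$, so $r\ge\rho_\lambda$. This inequality is obvious if $r\geq d_P$.

Conversely, let $\lambda\ge\lambda_*$. At $\gamma_0$, some model with $p<p_0$ has criterion at most $\lambda p_0$, while every model containing $P_0$ has criterion at least $\lambda p_0$. Hence $\gamma_0\in F_\lambda^-$.

### 2.3. The overfitting subset $M_n^+$

By (2.1), every $g\in F_\lambda^+$ satisfies $\|g-\gamma_0\|\ge\sqrt\lambda$. The rest of this subsection concerns the converse. We assume $P_0\neq M$ and fix a nonempty open set $V\subseteq\Theta^*$.

We use three classical results.

* *Poincaré–Miranda* [12]. Let a map from a box of $\mathbb R^k$ to $\mathbb R^k$ be continuous. If, for each $i$, its $i$-th coordinate takes opposite signs on the two faces orthogonal to the $i$-th axis, then the map has a zero.
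* *Lovász local lemma* [1]. Consider finitely many events, each independent of the family of all but at most $D$ of the others. If each has probability at most $1/(e(D+1))$, then with positive probability none occurs.
* *Mahler's inequality* (see [3]). If a convex body $S\subset\mathbb R^K$ has $0$ in its interior, and $S^\circ$ is its polar, then $|S|\,|S^\circ|\ge\kappa$.

#### 2.3.1. Level sets of the distance to the true model

Write $A=\Gamma_{P_0}$ and $d(g)=\operatorname{dist}(g,A)$. Choose $j\notin P_0$ and $\theta_1\in V$. For small $a>0$, the map
$$f(s,t)=\gamma\big(\theta_1+a(s+te_j)\big),\qquad (s,t)\in\mathcal C=[-1,1]^{P_0}\times[0,1],$$
is well defined, and $A_1=f([-1,1]^{P_0}\times\{0\})$ lies in $\gamma(V)$. Here $e_j$ is the $j$-th basis vector. By injectivity, $d(f(s,t))=0$ if and only if $t=0$. Therefore the level sets
$$L_\ell=\{x\in f(\mathcal C):d(x)=\ell\}$$
are nonempty for small $\ell>0$, and they approach $A_1$ uniformly as $\ell\to0$.

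The compact set $A_1$ meets neither $\gamma(\Theta_{P_0}\setminus V)$ nor any $\Gamma_P$ with $P\not\supseteq P_0$. So it has a neighbourhood $\mathcal N$ such that $\mathcal N\cap A\subseteq\gamma(V)$ and, for small $\lambda$, no underfitted model is selected on $\mathcal N$. Comparing $P_0$ with $P_0\cup\{j\}$, we get
$$g\in\mathcal N,\quad x\in f(\mathcal C),\quad d(g)^2-\|g-x\|^2>\lambda\quad\Longrightarrow\quad g\in O_\lambda^+.\tag{2.3}$$
Points within a fixed multiple of $\ell$ from $L_\ell$ belong to $\mathcal N$ when $\ell$ is small. This covers all the points to which we apply (2.3).

At a point $x\in L_{\sqrt\lambda}$, the models $P_0$ and $P_0\cup\{j\}$ both have criterion $\lambda(p_0+1)$, and no overfitted model does better. So $x\in F_\lambda^+$. Its nearest neighbours in $A$ lie in $\gamma(V)$, whence for small $\lambda$
$$\min_{\theta\in V}\operatorname{dist}(\gamma(\theta),F_\lambda^+)=\sqrt\lambda.\tag{2.4}$$

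#### 2.3.2. Local size of the level sets

**Lemma 2.1.** *There is $\ell_0>0$ such that, whenever $0<\varepsilon\le\ell\le\ell_0$, the set $L_\ell$ has a compact subset of diameter at most $\sqrt K\ell$ whose closed $\varepsilon$-neighbourhood has volume at least $\kappa\varepsilon^{K-p_0}\ell^{p_0}$.*

*Proof.* If $p_0=0$, a single point will do. Otherwise, let $s(x)$ be the $s$-coordinate of $f^{-1}(x)$, a continuous function on $f(\mathcal C)$. Choose $\ell_0<\min_s d(f(s,1))$ such that $\|s(x)-s(x')\|_\infty\le1/4$ whenever $\|x-x'\|_\infty\le2\ell_0$.

The functions $\chi_v(x)=\prod_i(1-|x_i-v_i|/\ell)_+$, $v\in\ell\mathbb Z^K$, form a partition of unity. For each $v$ such that $v+[-\ell,\ell]^K$ meets $f(\mathcal C)$, pick $x_v$ in the intersection. Take independent vectors $\xi_v$, uniform on $s(x_v)+[-1/4,1/4]^{P_0}$, and set $h=\sum_v\chi_v\xi_v$.

On $f(\mathcal C)$ we have $\|h(x)-s(x)\|_\infty\le1/2$. Hence Poincaré–Miranda applies to $(h\circ f,\ d\circ f-\ell)$ on $\mathcal C$, and **every** realization of $h$ has a zero on $L_\ell$.

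For each closed cell $I$ of the grid that meets $L_\ell$, let $E_I$ be the event that $h$ has a zero on $L_\ell\cap I$. It involves only the $\xi_v$ at the vertices of $I$, and $I$ shares a vertex with $3^K-1$ other cells. Since some $E_I$ always occurs, the local lemma yields a cell with $\mathbb P(E_I)>1/(e3^K)$.

Let $x_1,\dots,x_N$ be a maximal $\varepsilon$-separated subset of $L_\ell\cap I$. The map $h$ is $C/\ell$-Lipschitz on $I$, so $E_I$ implies $\|h(x_i)\|_\infty\le C\varepsilon/\ell$ for some $i$. For each $i$, some vertex has $\chi_v(x_i)\ge2^{-K}$. Conditioning on the variables other than this $\xi_v$ gives
$$\mathbb P\big(\|h(x_i)\|_\infty\le C\varepsilon/\ell\big)\le C(\varepsilon/\ell)^{p_0}.$$
Thus $N\ge\kappa(\ell/\varepsilon)^{p_0}$. The open balls of radius $\varepsilon/2$ around the $x_i$ are disjoint, so $L_\ell\cap I$ is the required subset. ∎

#### 2.3.3. Many points share an almost nearest neighbour

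The next lemma holds for any nonempty compact set $A\subset\mathbb R^K$. For $y\in A$, let
$$D_y(g)=\|g-y\|^2-d(g)^2=\max_{y'\in A}\big(\|g-y\|^2-\|g-y'\|^2\big).$$
This function is nonnegative and vanishes at $y$. It is convex, being a maximum of affine functions.

**Lemma 2.2.** *Let $R\ge26$. Let $L\subseteq\{d=R\}$ be nonempty and compact, with diameter at most $\sqrt KR$, and let $L^1$ be its closed unit neighbourhood. Then some $x\in L$ and $y\in A$ satisfy*
$$\big|\{g\in B(x,5):D_y(g)\le K+1\}\big|\ge\kappa\,\big(|L^1|/R^{K-1}\big)^{1/2}.$$

*Proof.* Let $\mu$ be the supremum of these volumes over $x\in L$ and $y\in A$. We bound $\mu$ by double counting.

*Step 1: sliding towards $A$.* For a compact set $E$ and $0<t\le1$, let $E_t$ be the compact set of points $y+t(g-y)$, where $g\in E$ and $y$ is a nearest neighbour of $g$ in $A$. At such a point, $d$ equals $t\,d(g)$. Two such pairs satisfy $\langle g-g',y-y'\rangle\ge0$, so the slid points are at distance at least $t\|g-g'\|$. Hence $E$ is a $1/t$-Lipschitz image of $E_t$, and
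$$|E_t|\ge t^K|E|.\tag{2.5}$$
Define
$$W=(L^1)_{1-1/R},\qquad Q=\{\zeta:\ |d(\zeta)-R/2|\le3,\ \operatorname{dist}(\zeta,L)\le R\}.$$
By (2.5), $|W|\ge2^{-K}|L^1|$. Every point of $W$ is within distance $3$ of $L$.

On $Q_t$ we have $|d-tR/2|\le3$. So the sets $Q_t$ with $t=1-13i/R$, for integers $0\le i\le R/26$, are disjoint. They lie in a ball of radius $CR$, and (2.5) gives $|Q|\le CR^{K-1}$.

For $\zeta\in\mathbb R^K$, put
$$\Psi_\zeta(g)=2\|g-\zeta\|^2-d(g)^2,\qquad Y_\zeta=\{g:\Psi_\zeta(g)\le\min\Psi_\zeta+1\}.$$

*Step 2: $|Y_\zeta\cap W|\le\mu$ for every $\zeta$.* We have $\Psi_\zeta=\max_{y\in A}\psi_y$, where $\psi_y(g)=2\|g-\zeta\|^2-\|g-y\|^2$ is $\|g\|^2$ plus an affine function. Let $g^*$ minimize $\Psi_\zeta$. By the subdifferential formula for a maximum and Carathéodory's theorem, there are nearest neighbours $y_0,\dots,y_K$ of $g^*$ and convex weights $\omega_i$ such that $\sum_i\omega_i\nabla\psi_{y_i}(g^*)=0$. As $\Psi_\zeta-\psi_y=D_y$, it follows that
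$$\Psi_\zeta(g)-\Psi_\zeta(g^*)=\|g-g^*\|^2+\sum_i\omega_iD_{y_i}(g).$$
One weight is at least $1/(K+1)$. For that index, $Y_\zeta\subseteq B(g^*,1)\cap\{D_{y_i}\le K+1\}$. If $Y_\zeta$ meets $W$, it also lies in a ball of radius $5$ centred on $L$. This proves the claim.

*Step 3: each $x\in W$ belongs to many $Y_\zeta$.* Write $x=y+t(g-y)$, with $t=1-1/R$, $g\in L^1$ and $y$ a nearest neighbour of $g$. Let $u=(g-y)/\|g-y\|$.

If $y+b\in A$, then $2\langle g-y,b\rangle\le\|b\|^2$. So, for every vector $h$,
$$\|x+h-y\|^2-\|x+h-y-b\|^2\le2\langle h,b\rangle-(1-t)\|b\|^2\le R\|h\|^2.$$
Thus $D_y(x+h)\le R\|h\|^2$. Moreover, $D_y$ vanishes on the segment $[y,g]$, which contains $x\pm u/2$.

Put $\varphi(h)=D_y(x+h)+\|h\|^2$ and $S=\{\varphi\le1\}$. The convex body $S$ contains $\pm u/2$ and $B(0,(R+1)^{-1/2})$. Also $0<|S|\le\mu$, by the definition of $\mu$. Consequently $|S^\circ|\ge\kappa/\mu$, and every $k\in S^\circ$ satisfies
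$$|\langle k,u\rangle|\le2,\qquad \|k\|^2\le R+1.$$

Take $k\in S^\circ$ and $\zeta=(x+y)/2+k/4$. Expanding the squares gives
$$\Psi_\zeta(x+h)-\Psi_\zeta(x)=\varphi(h)-\langle h,k\rangle.$$
By convexity, $h/\max(1,\varphi(h))\in S$, so the right side is at least $-1$. Hence $x\in Y_\zeta$.

Furthermore, $\|\zeta-x\|^2$ and $\|\zeta-y\|^2$ are both at most
$$\frac{d(x)^2}4+\frac{d(x)}2+\frac{R+1}{16}\le\Big(\frac{d(x)}2+1\Big)^2.$$
Therefore $|d(\zeta)-d(x)/2|\le1$. Since $x$ is within $3$ of $L$, we get $\zeta\in Q$. We have shown that
$$|\{\zeta\in Q:x\in Y_\zeta\}|\ge4^{-K}|S^\circ|\geq\kappa/\mu.$$

*Step 4.* Fubini's theorem, applied to the compact set $\{(x,\zeta)\in W\times Q:x\in Y_\zeta\}$, gives $\kappa|W|/\mu\le\mu|Q|$. The bounds of Step 1 complete the proof. ∎

#### 2.3.4. Volume of the overfitting region

Let $b=K+290$, and first suppose $0<\delta\le2/b$. Set $r=\sqrt{2b/\delta}\geq b$ and $R=r+6$. Take $\varepsilon=\sqrt\lambda/r$ as the unit of length, so that the penalty becomes $r^2$.

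We apply Lemma 2.1 with $\ell=R\varepsilon\le2\sqrt\lambda$, which is allowed for small $\lambda$, uniformly in $\delta$. Lemma 2.2 then gives $x\in L_\ell$ and $y\in A$ such that
$$S=\{g\in B(x,5):D_y(g)\le K+1\}\quad\text{satisfies}\quad |S|\ge\kappa r^{-(K-1-p_0)/2}.$$

On $S$ we have $r+1\le d\le r+11$, hence $r+1\le\|g-y\|\le r+12$. In particular, $y=\gamma(\theta)$ for some $\theta\in V$ when $\lambda$ is small. The set $\Omega$ of directions $(g-y)/\|g-y\|$, $g\in S$, has spherical measure at least $\kappa|S|r^{1-K}$.

Consider the points
$$g'=y+\tau u,\qquad u\in\Omega,\qquad r^2+b<\tau^2\le r^2+2b=(1+\delta)r^2.$$
They fill a volume at least $\kappa|S|/r$. Since $r<\tau\le r+1$, each lies on a segment $[y,g]$ with $g\in S$ and $\|g-g'\|\le12$. Thus $\|g'-x\|\le17$, and $D_y(g')\le K+1$ by convexity. It follows that
$$d(g')^2-\|g'-x\|^2\ge\tau^2-(K+1)-289>r^2.$$
By (2.3), $g'\in O_\lambda^+$. In the original units, these points fill a volume at least $\kappa\lambda^{K/2}r^{-K}r^{-(K+1-p_0)/2}$. Hence
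$$\big|O_\lambda^+\cap B\big(\gamma(\theta),\sqrt{(1+\delta)\lambda}\big)\big|\ge\kappa\,\lambda^{K/2}\delta^{(3K+1-p_0)/4}.\tag{2.6}$$
For $2/b<\delta\le1$, the same bound follows from the case $\delta=2/b$ after changing $\kappa$.

#### 2.3.5. A fixed true parameter

Fix $\eta>0$. Let $\mathcal W_\lambda$ be the open set of those $\theta\in\Theta^*$ for which $O_\lambda^+$ contains a ball $B(x,\eta\sqrt\lambda)$ with $\|x-\gamma(\theta)\|<(1+3\eta)\sqrt\lambda$.

Take $\ell=(1+2\eta)\sqrt\lambda$ and $x\in L_\ell$. Since $(1+\eta)^2-\eta^2>1$, (2.3) gives $B(x,\eta\sqrt\lambda)\subseteq O_\lambda^+$ for small $\lambda$. So every $V$ meets $\mathcal W_\lambda$ for small $\lambda$. For any sequence $\lambda_k\to0$, Baire's theorem then shows that $\bigcap_N\bigcup_{k\ge N}\mathcal W_{\lambda_k}$ is a dense $G_\delta$ subset of $\Theta^*$.

Call $\theta_0$ *regular* if the restriction of $\gamma$ to $\Theta_{P_0}$ has an injective differential $J$ at $\theta_0$. This imposes nothing on the larger models. We show that a regular $\theta_0$ belongs to $\mathcal W_\lambda$ for all small $\lambda$. The case $p_0=0$ is immediate, so let $p_0\geq1$.

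Take $\theta_1=\theta_0$, and put $\phi(s,t)=(J^TJ)^{-1}J^T(f(s,t)-\gamma_0)$. For small $a$,
$$\|\phi(s,0)-as\|_\infty\le a\|s\|_\infty/2.$$
By continuity, there is $t_1>0$ such that Poincaré–Miranda applies to $(\phi,\ d\circ f-\ell)$ on $[-1,1]^{P_0}\times[0,t_1]$ for all small $\ell$. This yields $x_\ell\in L_\ell$ with $x_\ell-\gamma_0$ orthogonal to the range of $J$.

As $\ell\to0$, every cluster point of $x_\ell$ is of the form $f(s,0)$ with $\phi(s,0)=0$. Hence $x_\ell\to\gamma_0$. A nearest neighbour $y_\ell\in A$ also tends to $\gamma_0$, and its parameter tends to $\theta_0$ by injectivity. Differentiability now gives
$$\langle x_\ell-\gamma_0,y_\ell-\gamma_0\rangle=o(1)\,\|x_\ell-\gamma_0\|\,\|y_\ell-\gamma_0\|.$$
Therefore $\ell^2=\|x_\ell-y_\ell\|^2\ge(1-o(1))\|x_\ell-\gamma_0\|^2$. The choice $\ell=(1+2\eta)\sqrt\lambda$ proves the claim.

### 2.4. The resulting descriptions

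We have proved the following.

**Theorem 2.3.** *Let $\gamma$ be continuous and injective from a compact set $\Theta\subset\mathbb R^m$ into $\mathbb R^K$. Let $\theta_0$ be an interior point with support $P_0$, and let $\lambda=c_n/n>0$.*

*(i) Underfitting. With the notation (2.2), if $\lambda<\lambda_*$, then $\rho_\lambda>0$ and*
$$M_n^-\subseteq\{\|T_n-\gamma_0\|\ge\rho_\lambda\}.$$
*If $\lambda\ge\lambda_*$, an underfitted model is selected at $\gamma_0$ itself.*

*(ii) Overfitting, from outside. For every $c_n$,*
$$M_n^+\subseteq\{\|T_n-\gamma_0\|\ge\sqrt{c_n/n}\}.$$

*(iii) Overfitting, from inside. Let $P_0\ne M$, and let $V\subseteq\Theta^*$ be open and nonempty. There is $\lambda_V>0$ such that, for all $\lambda\le\lambda_V$,*
$$\min_{\theta\in V}\operatorname{dist}(\gamma(\theta),F_\lambda^+)=\sqrt\lambda,$$
*and, for every $\delta\in(0,1]$, some $\theta\in V$ satisfies*
$$\big|O_\lambda^+\cap B\big(\gamma(\theta),\sqrt{(1+\delta)\lambda}\big)\big|\ge\kappa\,\lambda^{K/2}\delta^{(3K+1-p_0)/4}.$$
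*The constant $\kappa>0$ depends only on $K$.*

*(iv) Fixed parameter. Let $P_0\ne M$ and $\eta>0$. Consider the property that $O_\lambda^+$ contains a ball of radius $\eta\sqrt\lambda$ centred at distance less than $(1+3\eta)\sqrt\lambda$ from $\gamma_0$. If $\theta_0$ is regular, it holds for all small $\lambda$. Given any sequence $\lambda_k\to0$, it holds for infinitely many $\lambda_k$ at every $\theta_0$ in a dense $G_\delta$ subset of $\Theta^*$.*

**Comments.**

1. Parts (i) and (ii) imply (1.2). Put $\delta_0=(\Delta-m\lambda)/2$ and $r=\max_\Theta\|\gamma\|$. The radius in [10] satisfies $\delta_0^*\le\delta_0/(\|\gamma_0\|+3r)$. Since $2\sqrt\Delta\le\|\gamma_0\|+3r$, we obtain $\rho_\lambda\ge\delta_0/\sqrt\Delta\ge2\delta_0^*$ whenever $\lambda<\Delta/m$.

2. The radius $\rho_\lambda$ is attained. Take $\Theta=[-1,4]$, $\gamma(\theta)=(\cos\theta,\sin\theta)$, $\theta_0=\pi$ and $\lambda<4$. The empty model is selected at $(-\lambda/4,0)$, whose distance to $\gamma_0$ is $1-\lambda/4=\rho_\lambda$.

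3. The proofs of (i) and (ii) use injectivity only to ensure that $d_P>0$ for $P\not\supseteq P_0$. Under this weaker condition they apply to covariance and variogram mixtures, in which a shape parameter disappears when its weight vanishes.

## 3. Applications

### 3.1. The admissible penalization rates

It is shown in [10] that asymptotic normality, $c_n\to\infty$ and $c_n=o(n)$ ensure identification. The divergence of $c_n$ is in fact necessary in every model.

**Corollary 3.1.** *Let $P_0\ne M$ and $c_n=o(n)$. Suppose that, under each $\theta_0\in\Theta^*$, the vector $\sqrt n(T_n-\gamma_0)$ has a nondegenerate Gaussian limit, whose covariance may depend on $\theta_0$. Then $\mathbb P_{\theta_0}(\widehat P_n=P_0)\to1$ for all $\theta_0\in\Theta^*$ if and only if $c_n\to\infty$. If $c_n\not\to\infty$, identification fails on a dense $G_\delta$ set and at every regular point.*

*Proof.* Sufficiency follows from Theorem 2.3 (i) and (ii). For necessity, suppose $c_{n_k}\le c$ along a subsequence, and apply (iv) with $\eta=1$ and $\lambda_k=c/n_k$.

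On $O^+_{\lambda_k}$, an overfitted model strictly beats $P_0$, and it still does with a smaller penalty. So, for infinitely many $k$, identification fails whenever $\sqrt{n_k}(T_{n_k}-\gamma_0)$ falls in a certain ball of radius $\sqrt c$ centred within $4\sqrt c$ of the origin. Along a further subsequence, these balls contain a fixed open ball. This ball has positive probability under the limit law. ∎

The set where identification fails can have measure zero. Take a planar Jordan arc whose subarcs all have positive area ([16], Chapter 8), and parametrize it by $[-1,1]\times\{0\}$ proportionally to area. By the Schoenflies theorem, this extends to a continuous injective map $\gamma$ on $[-1,1]^2$.

For almost every $\theta_0$ with support $\{1\}$, the point $\gamma_0$ is a Lebesgue density point of the arc. Hence $\sigma_{P_0}(g)=o(\|g-\gamma_0\|^2)$, and $n\sigma_{P_0}(T_n)\to0$ in probability. Overfitting requires $n\sigma_{P_0}(T_n)\ge c_n$, so AIC identifies $P_0$ at these points. In particular, the converse in Theorem 2.3 cannot be asserted for almost every parameter.

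### 3.2. The overfitting probability with Gaussian errors

Assume that, under $\theta$,
$$T_n=\gamma(\theta)+Z/\sqrt n,\qquad Z\sim N(0,I_K).\tag{3.1}$$
A known, fixed, nonsingular covariance reduces to this case if the contrast is weighted by its inverse. Put $\alpha_n(V)=\sup_{\theta_0\in V}\mathbb P_{\theta_0}(M_n^+)$.

**Theorem 3.2.** *Assume (3.1) and the hypotheses of Theorem 2.3 (iii). If $1\le c_n\le n\lambda_V$, then*
$$\kappa\,c_n^{-(K+1-p_0)/4}e^{-c_n/2}\le\alpha_n(V)\le C\,c_n^{K/2-1}e^{-c_n/2}.\tag{3.2}$$
*If $c_n\to\infty$ and $c_n=o(n)$, then $c_n^{-1}\log\mathbb P_{\theta_0}(M_n^+)\to-1/2$ at every regular $\theta_0$.*

*Proof.* Part (ii) gives $\mathbb P_{\theta_0}(M_n^+)\le\mathbb P(\chi_K^2\ge c_n)$, hence the upper bound. For the lower bound, use (iii) with $\delta=1/c_n$. On the ball appearing there, the density of $T_n$ is at least $(n/2\pi)^{K/2}e^{-(c_n+1)/2}$.

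At a regular point, (iv) gives $\mathbb P_{\theta_0}(M_n^+)\ge\kappa(\eta\sqrt{c_n})^Ke^{-(1+4\eta)^2c_n/2}$ for large $n$. It remains to let $\eta\to0$. ∎

Exact normality can be relaxed. Let $\overline V\subset\Theta^*$, $c_n\to\infty$ and $c_n=o(n)$. Suppose that, for all $\theta\in V$, the vector $\sqrt n(T_n-\gamma(\theta))$ can be coupled with $Z$ to within $c_n^{-1/2}$, outside an event of probability $e^{-c_n}$. Then (3.2) still holds for large $n$.

Indeed, the upper bound follows from $(\sqrt{c_n}-c_n^{-1/2})^2\ge c_n-2$. For the lower bound, apply (iii) with $\lambda=(c_n+10)/n$ and $\delta=1/c_n$. On the resulting ball, the coupling error changes each $\sigma_P$, $P\supseteq P_0$, by at most $5/n$. So an overfitted model still beats $P_0$ at penalty $c_n/n$, and part (i) excludes underfitting.

### 3.3. Extremal models

The next result shows that neither power of $c_n$ in (3.2) can be improved. By the proof of Theorem 3.2, the exponent of $\delta$ in Theorem 2.3 (iii) is then optimal too.

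**Theorem 3.3.** *Assume (3.1). Let $1\le p_0<K$, $m=p_0+1$, $\Theta=[-1,1]^m$ and $P_0=\{1,\dots,p_0\}$. Let $V$ be open and nonempty with $\overline V\subset\Theta^*$, and let $c_n\to\infty$ with $c_n=o(n^{1/3})$. There is a continuous injective map $\gamma:\Theta\to\mathbb R^K$ such that*
$$\liminf_n\ \alpha_n(V)\,c_n^{(K+1-p_0)/4}e^{c_n/2}<\infty,\qquad \limsup_n\ \alpha_n(V)\,c_n^{1-K/2}e^{c_n/2}>0.$$

*Proof.* Write $A=\Gamma_{P_0}$, $\Gamma=\Gamma_M$ and $\lambda=c_n/n$. Define the gain $G(g)=\operatorname{dist}(g,A)^2-\operatorname{dist}(g,\Gamma)^2$, so that $F_\lambda^+\subseteq\{G\ge\lambda\}$.

*Step 1: a category argument.* Let $\mathcal E_0$ consist of the restrictions to $\Theta\subset\mathbb R^m\times\{0\}$ of smooth diffeomorphisms of $\mathbb R^K$. Let $\mathcal E$ be its closure in the uniform norm. The injective maps form a dense $G_\delta$ subset of this complete space.

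For constants $C_1,\kappa_1$ chosen below, let $\mathcal G_N$ be the set of $\gamma\in\mathcal E$ such that, for some $n\ge N$,
$$\max_{\theta\in\overline V}\mathbb P\big(G(\gamma(\theta)+Z/\sqrt n)\ge\lambda\big)<C_1c_n^{-(K+1-p_0)/4}e^{-c_n/2}.$$
Let $\mathcal G_N'$ be the set of $\gamma\in\mathcal E$ such that, for some $n\ge N$ and $\theta\in V$,
$$\mathbb P\big(\gamma(\theta)+Z/\sqrt n\in O_\lambda^+\big)>\kappa_1c_n^{K/2-1}e^{-c_n/2}.$$
Distances to a compact set are continuous for the Hausdorff metric. By Fatou's lemma, the first probability is therefore upper semicontinuous in $(\gamma,\theta)$, and the second is lower semicontinuous. So both sets are open. By Baire's theorem, it suffices to approximate each $\gamma\in\mathcal E_0$ by elements of each set.

We use the following deformation. Let $U_1,U_2,\dots$ be finitely many disjoint connected open sets of diameter at most $\eta$, each meeting $\Gamma$. Since $K\ge2$, compactly supported diffeomorphisms of $U_i$ act transitively on its finite subsets of any given size [14]. So we can send finitely many points of $U_i\cap A$, or of $U_i\cap\Gamma$ if $U_i$ misses $A$, onto a $1/k$-dense subset of $U_i$.

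Composing $\gamma$ with these diffeomorphisms gives maps $\gamma_k\in\mathcal E_0$ with $\|\gamma_k-\gamma\|_\infty\le\eta$. The corresponding sets $A$ and $\Gamma$ converge in the Hausdorff metric to
$$A'=A\cup\bigcup_{U_i\cap A\ne\emptyset}\overline{U_i},\qquad \Gamma'=\Gamma\cup\bigcup_i\overline{U_i}.\tag{3.3}$$
Let $G'$ be the gain of this limit pair.

*Step 2: density of $\mathcal G'_N$.* Take $s\in V$ and $y=\gamma(s,\tau)$, with $\tau>0$ small. Let $x$ be a nearest neighbour of $y$ in $A$, and put $\rho=\|y-x\|$ and $u=(y-x)/\rho$. Consider the open cones with apex $y$ and half-angle $\pi/4$ around $-u$ and $u$. Truncate them at radii $2\rho$ and $\rho/2$ respectively, and call them $U_1$ and $U_2$.

Then $U_1$ contains $x$, and $U_2$ misses $A$. As $\tau\to0$, the angle between $u$ and the tangent space of $\Gamma$ at $y$ tends to zero. So, for small $\tau$, the set $U_2$ meets $\Gamma$. We also have $U_1\cap A\subseteq\gamma(V)$, and both cones stay away from the underfitted models.

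For $g\in U_2$, we have $\operatorname{dist}(g,A')=\|g-y\|$ and $\operatorname{dist}(g,\Gamma')=0$. Fix a large $n\ge N$. Every $g\in U_2$ with $\|g-y\|^2>\lambda$ then lies in the region $O_\lambda^+$ of $\gamma_k$, for all large $k$. Moreover, for a suitable $\kappa_1$ depending only on $K$,
$$\mathbb P\big(y+Z/\sqrt n\in U_2,\ \|Z\|^2>c_n\big)\ge2\kappa_1c_n^{K/2-1}e^{-c_n/2}.$$
There are $\theta_k\in V$ with $\gamma_k(\theta_k)\to y$. Fatou's lemma thus gives $\gamma_k\in\mathcal G'_N$ for large $k$.

*Step 3: a flat configuration with little overfitting.* Put $q=K-p_0$ and $R^2=c_n-1$, with $n$ large. Writing $z=(t,w)\in\mathbb R\times\mathbb R^{q-1}$, define
$$E_\pm=\{\pm t\ge2R+\|w\|^2\},\qquad H=\{|t|<10R,\ \|w\|<10R,\ \operatorname{dist}(z,E_+\cup E_-)>R\}.$$
The open set $H$ is connected, since it contains the disc $\{t=0,\|w\|<10R\}$ and is stable under decreasing $|t|$. Let
$$O=\{z:\operatorname{dist}(z,H)^2\ge R^2+\|w\|^2\}.$$
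We claim that, for $y\in\overline H$ and $Z'\sim N(0,I_q)$,
$$\mathbb P(y+Z'\in O)\le CR^{-(q+1)/2}e^{-R^2/2}.\tag{3.4}$$

The event $\|Z'\|>R+1$ has smaller order. So consider $z\in O$ with $\|z-y\|\le R+1$ and, by symmetry, $t\ge0$. Then $\rho=\operatorname{dist}(z,H)$ lies in $[R,R+1]$, and $\|w\|^2\le2R+1$.

Since $(0,w)\in H$, we have $t\ge\rho$. We also have $t<8R$, for otherwise $B(z,2)\subseteq E_+$ and $\rho\ge R+2$. The open ball of radius $\rho$ around $z$ thus lies in $\{0<t<10R,\|w\|<10R\}$. As it misses $H$, all its points are within $R$ of $E_+$.

Hence any affine function $a$ with unit gradient that is nonnegative on $E_+$ satisfies $a(z)\ge\rho-R\ge0$. It follows that
$$z\in E_+,\qquad 2Ra(z)+a(z)^2\ge\|w\|^2.\tag{3.5}$$

Let $z^*=(t^*,w^*)$ be the projection of $y$ on $E_+$, and let $\beta=(1+4\|w^*\|^2)^{1/2}$. We apply (3.5) to the supporting function
$$a=a(z)=\beta^{-1}\big(t-t^*-2\langle w^*,w-w^*\rangle\big).$$
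The condition $z\in E_+$ reads $\|w-w^*\|^2\le\beta a$. Since $\|y-z^*\|\ge R$,
$$\|z-y\|^2\ge R^2+X,\qquad\text{where } X=2Ra+\|z-z^*\|^2.$$
Now $X\ge\|w-w^*\|^2$, and $X\ge\|w\|^2$ by (3.5). So $X\ge\|w^*\|^2/4$. Together with $X\ge2Ra$, this gives $X/2\ge\|w^*\|^2/16+Ra/2$.

In the coordinates $(a,w)$, the probability of the points under consideration is therefore at most
$$Ce^{-R^2/2}e^{-\|w^*\|^2/16}\int_0^\infty\beta(\beta a)^{(q-1)/2}e^{-Ra/2}\,da\le CR^{-(q+1)/2}e^{-R^2/2}.$$
This proves (3.4).

*Step 4: density of $\mathcal G_N$.* Apply Gram–Schmidt to the Jacobian columns of the diffeomorphism defining $\gamma$. This gives a smooth orthonormal normal frame $\nu_1(s),\dots,\nu_q(s)$ along $A$, with $\nu_1$ tangent to $\Gamma$. The map
$$\Phi(s,z)=\gamma(s,0)+\sum_iz_i\nu_i(s)$$
is a diffeomorphism near $[-1,1]^{p_0}\times\{0\}$.

Cut $[-1,1]^{p_0}$ into small cubes with interiors $I_i$, and take $U_i=\Phi(I_i\times n^{-1/2}H)$. If the cubes are small and $n$ is large, these sets have diameter at most $\eta$. They all meet $A$, so (3.3) becomes
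$$A'=\Phi\big([-1,1]^{p_0}\times n^{-1/2}\overline H\big),\qquad \Gamma'=A'\cup\Gamma.$$
For $\theta\in\overline V$, the points $\gamma_k(\theta)$ belong to the compact set $\Phi(V'\times n^{-1/2}\overline H)$, where $V'$ is a fixed compact subset of $(-1,1)^{p_0}$.

Fix a point $y=\Phi(s,z)$ of this set. Use orthonormal coordinates centred at $\gamma(s,0)$, given by a tangent basis of $A$ and the vectors $\nu_i(s)$. We compare $(A',\Gamma')$ with the flat pair
$$A^\flat=\mathbb R^{p_0}\times n^{-1/2}\overline H,\qquad \Gamma^\flat=A^\flat\cup\{w=0\}.$$
By Taylor's formula, in any ball of radius $O(\sqrt\lambda)$ around $\gamma(s,0)$, each point of $A'$ is within $O(\lambda)$ of $A^\flat$, and conversely. The same holds for $\Gamma'$ and $\Gamma^\flat$, uniformly in $s\in V'$.

Since $y\in A'\cap A^\flat$, the two gains differ on $B(y,2\sqrt\lambda)$ by $O(\lambda^{3/2})$. This is $o(1/n)$, because $c_n=o(n^{1/3})$. On this ball, $G'\ge\lambda$ therefore implies that the flat gain is at least $R^2/n$, which means that the normal coordinate lies in $n^{-1/2}O$. By (3.4), uniformly in $y$,
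$$\mathbb P\big(G'(y+Z/\sqrt n)\ge\lambda\big)\le CR^{-(q+1)/2}e^{-R^2/2}+\mathbb P(\|Z\|^2>4c_n)\le\tfrac12C_1c_n^{-(q+1)/4}e^{-c_n/2},$$
for a suitable $C_1$ depending only on $K$. Fix a large $n\ge N$. Compactness and Fatou's lemma give $\gamma_k\in\mathcal G_N$ for large $k$. ∎
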